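\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Which Value Mappings Make\\ Reinforcement Learning Tractable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value mapping represents a value function $Q$ through a transform $f(Q)$. We determine how the choice of $f$ affects what can be learned with function approximation. Our only structural assumption is that $f(Q^*)$ is linear in $d$ given features. For the identity mapping, learning under this assumption is known to take exponentially many samples. We show that the general case is governed by the \emph{resolution} $\omega_f(R)$, the largest increase in value over which $f$ grows by at most a factor $R$. First, we give an incremental Q-learning algorithm whose regret per step is essentially $\omega_f(\sqrt d)$, whenever this is small compared with $1-\gamma$. It runs in polynomial time on a single trajectory, allows arbitrary stochastic dynamics, needs no Bellman completeness, and is not told $f$. Second, we prove a matching lower bound for every continuous increasing $f$ when the action set may be large. For example, for $f(x)=x^p$ with $p\gg\log d$, the best regret per step attainable in polynomially many steps is $(1+o(1))\log d/(2p)$, and our algorithm attains it. Steep convex mappings thus make realizability sufficient for efficient learning, while no concave mapping does.
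\end{abstract}

\section{Introduction}

Most reinforcement learning (RL) algorithms act by estimating the optimal action-value function $Q^*$. In large problems the estimate comes from a function approximator, and the designer can choose the space in which the approximator works. \citet{pohlen} compress values with a square root, and \citet{vanseijen} use a logarithm. \citet{fatemi} turned this choice into a design principle: their orchestrated value mapping admits a broad class of mappings and runs several of them over separate reward channels. Their motivation is that learning may be easier in a well-chosen space. Their analysis concerns asymptotic convergence with tables, however, where every mapping can represent the same functions. It does not say whether a mapping can make a hard learning problem easy, or which mappings would.

With function approximation this question has a precise form. Suppose that $f(Q^*)$ is linear in $d$ known features, and that no other structure is known. For the identity mapping this is linear $Q^*$-realizability, under which exponentially many samples are needed \citep{weisz}, even with constant action gaps \citep{wwk}. Positive results therefore assume more, such as linear dynamics \citep{jin}, deterministic episodic dynamics \citep{wen}, or closure of the function class under Bellman backups \citep{zanette,fan}. Adding linearity of $V^*$ gives polynomial sample complexity \citep{bilinear}, but the problem remains computationally hard \citep{kane}.

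Two earlier results are closest to ours. \citet{glm} allow a nonlinear mapping, but they require closure under optimistic backups, and their bounds grow polynomially with the ratio of the largest to the smallest slope of the mapping. \citet{dong} require nothing of the dynamics, but their algorithm is specific to state aggregation.

In this paper we answer the question for all continuous monotone mappings and arbitrary features. We attach to $f$ a function $\omega_f$, its resolution. Theorem~\ref{thm:upper} shows that a single algorithm, which takes no mapping as input, loses about $\omega_f(\sqrt d)$ per step for whichever mapping fits the problem. Theorem~\ref{thm:lower} shows that an algorithm that knows $f$ and has unlimited computation does essentially no better in polynomially many steps. For power and exponential mappings the two bounds agree in their leading constant. To our knowledge, these are the first nonlinear mappings for which realizability alone is shown to permit efficient learning with arbitrary features and dynamics.

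\section{Value Mapping with Function Approximation}

We consider a Markov decision process (MDP) with countably many states, a finite action set $\mathcal A$, and discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ and $V^*(s)=\max_aQ^*(s,a)$. Rewards may be random and lie in $[-1,1]$, and $Q^*$ takes values in $[0,1]$. Any MDP with bounded rewards has this form once its rewards are rescaled to $[0,1-\gamma]$. The agent follows a single trajectory $s_0,a_0,r_0,s_1,\dots$, and its regret is
\begin{equation}
\Reg_T:=\E\sum_{t=0}^{T-1}g_t,\qquad g_t:=V^*(s_t)-Q^*(s_t,a_t).
\end{equation}
The expected return of the agent from time $t$ falls short of $\E V^*(s_t)$ by $\E\sum_{i\ge0}\gamma^ig_{t+i}$. A regret of $\ell$ per step therefore corresponds to a loss of $\ell/(1-\gamma)$ in return, and the range of interest is $\ell\le1-\gamma$. Norms are Euclidean and logarithms are natural.

\begin{assumption}\label{as:f}
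The mapping $f:[0,1]\to[0,1]$ is a continuous increasing bijection.
\end{assumption}

\begin{assumption}\label{as:real}
The agent observes features $\phi(x)\in\mathbb R^d$ whose first coordinate is $1$. There are $\theta\in\mathbb R^d$, $\xi\ge0$, and a function $Q^\circ$ with values in $[0,1]$ such that, for all $x$,
\[
f\big(Q^\circ(x)\big)=\theta^\top\phi(x)\qquad\text{and}\qquad|Q^\circ(x)-Q^*(x)|\le\xi .
\]
\end{assumption}

The constant feature absorbs affine changes of $f$, so Assumption~\ref{as:f} covers every continuous strictly monotone mapping of $[0,1]$. The case $\xi=0$ is exact realizability.

\subsection{Resolution of a Mapping}

For $R\ge1$, we define the \emph{resolution} of $f$ as
\begin{equation}
\omega_f(R):=\max\big\{z-y\;:\;0\le y\le z\le1,\ f(z)\le Rf(y)\big\}.
\end{equation}
Knowing a mapped value within a factor $R$ determines the value within $\omega_f(R)$. The resolution is nondecreasing in $R$, and
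\begin{equation}\label{eq:sub}
\omega_f(RR')\le\omega_f(R)+\omega_f(R'),
\end{equation}
as one sees by splitting $[y,z]$ at $f^{-1}(\min\{f(z),Rf(y)\})$. We will use three cases:
\begin{align}
f\text{ concave}:\quad&\omega_f(R)\ge1-1/R,\label{eq:concave}\\
f(y)=y^p:\quad&\omega_f(R)=1-R^{-1/p}\le\frac{\log R}{p},\label{eq:power}\\
f(y)=\frac{e^{py}-1}{e^p-1}:\quad&\omega_f(R)=\frac1p\log\frac{R}{1+(R-1)e^{-p}}\le\frac{\log R}{p}.\label{eq:exp}
\end{align}
The first holds because $f(1/R)\ge1/R$. In the other two, $p>0$ and the maximum is attained at $z=1$.

\subsection{Base Update}

Fitting $\theta$ to Bellman targets is not justified here, since the targets need not be representable. We instead learn upper bounds on mapped values. For a positive definite matrix $\Sigma$, with $\Lambda=\Sigma^{-1}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(w^\top\phi)^2\le(w^\top\Lambda w)\,(\phi^\top\Sigma\phi)\qquad\text{for all }w,\phi.
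\end{equation}
Take $w=\theta/f(u)$ for some level $u>0$, and suppose we can maintain $w^\top\Lambda w\le R^2$. Then the test $\phi(x)^\top\Sigma\phi(x)\le1$ certifies that $Q^\circ(x)\le u+\omega_f(R)$. The test involves neither $\theta$ nor $f$.

Given a feature vector $\phi$ and a temporal-difference (TD) error $\delta$, put $\sigma=\phi^\top\Sigma\phi$. With step size $\beta$ and forgetting rate $\mu$, our update is
\begin{equation}\label{eq:update}
\Lambda\leftarrow e^{-\mu}\Big(\Lambda-\beta\delta\,\frac{\phi\phi^\top}{\sigma}\Big),
\quad\text{or equivalently}\quad
\Sigma\leftarrow e^{\mu}\Big(\Sigma+\frac{\beta\delta}{1-\beta\delta}\,\frac{\Sigma\phi\phi^\top\Sigma}{\sigma}\Big).
\end{equation}
A negative TD error moves $\phi$ towards passing the test, and a positive one moves it away. Rank-one updates of this form go back to the space dilation of \citet{shor} and are also used in metric learning \citep{davis}. The TD error is computed in the regular space and enters $w^\top\Lambda w$ linearly, so its noise never passes through $f$. This follows the principle of \citet{vanseijen} and \citet{fatemi} that stochastic targets should be averaged before they are mapped.

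\section{Range Decomposition}\label{sec:range}

One matrix supplies a test for one level, so we use several. \citet{dann} and \citet{fatemi} assign different ranges of the \emph{reward} to different channels. We do the same for ranges of the \emph{value}. Let $1/\varepsilon$ be a positive integer, and define
\[
L:=2/\varepsilon,\qquad v_j:=1-j\varepsilon\quad(j=0,\dots,L).
\]
The levels extend down to $-1$ to leave room for underestimation. Each channel $j\in\{0,\dots,L-1\}$ holds a matrix $\Sigma^{(j)}$, and it \emph{accepts} $x$ if $\phi(x)^\top\Sigma^{(j)}\phi(x)\le1$. By convention, channel $-1$ accepts everything and channel $L$ accepts nothing. Bisection then finds, with $O(\log L)$ tests, an index $j(x)\in\{0,\dots,L\}$ such that channel $j(x)-1$ accepts $x$ and channel $j(x)$ does not. This does not require the tests to be monotone in $j$. The value estimate is
\begin{equation}\label{eq:Q}
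Q(x):=v_{j(x)}.
\end{equation}
The accepting channel ensures that the estimate is not much too low. The rejecting channel is the one that learns from the next transition. Estimates start at the top and descend as evidence accumulates, as in optimistic and delayed Q-learning \citep{evendar,strehl}.

\section{Orchestration over Value Levels}

\subsection{Algorithm}

Algorithm~\ref{alg} combines the base update with range decomposition. As in orchestrated value mapping, the channels share one greedy action. There are no exploration bonuses and no stored transitions. A step costs $O(|\mathcal A|d^2\log L)$ arithmetic operations, and the memory holds $Ld^2$ numbers.

\begin{algorithm}[t]
\caption{Level-Orchestrated Q-Learning.}\label{alg}
\KwIn{number of steps $T$, spacing $\varepsilon$, scale $B$}
$k:=2\log T$, \quad $\beta:=\varepsilon/k$, \quad $\mu:=\beta\varepsilon/d$, \quad $\Sigma_0^{(j)}:=B^2I$ for $j=0,\dots,L-1$\;
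Let $Q_t$ denote the estimate \eqref{eq:Q} computed from the matrices $\Sigma_t^{(j)}$\;
Choose $a_0\in\argmax_aQ_0(s_0,a)$ and set $q_0:=Q_0(s_0,a_0)$\;
\For{$t=0$ \KwTo $T-1$}{
Take $a_t$ and observe $r_t$ and $s_{t+1}$\;
Choose $a_{t+1}\in\argmax_aQ_t(s_{t+1},a)$ and set $q_{t+1}:=Q_t(s_{t+1},a_{t+1})$\;
$\delta_t:=r_t+\gamma q_{t+1}-q_t$, \quad $j_t:=(1-q_t)/\varepsilon$\;
If $j_t<L$, obtain $\Sigma_{t+1}^{(j_t)}$ from $\Sigma_t^{(j_t)}$ by \eqref{eq:update}, with $\phi=\phi(s_t,a_t)$ and $\delta=\delta_t$\;
Keep all other matrices unchanged\;
}
\end{algorithm}

\subsection{Regret}

The following theorem bounds the regret of Algorithm~\ref{alg}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:real} hold, let $T\ge100$, and put
\[
R:=3\sqrt{d\,\max\{1,\ \omega_f(2)/\varepsilon\}}.
\]
Suppose also that:
\begin{enumerate}
\item $B\ge4$, \ $\|\phi(x)\|\le B$ for all $x$, \ and $\|\theta\|\le Bf(\varepsilon)$;
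\item $\omega_f(R)+2\xi+4\varepsilon\le1-\gamma$.
\end{enumerate}
Then Algorithm~\ref{alg} satisfies
\[
\frac{\Reg_T}{T}\le\omega_f(R)+2\xi+6\varepsilon+\frac{17\,d\,\log T\,\log(BT)}{\varepsilon^2\,T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bound does not depend on the number of states or actions. The scale $B$ is very large for a steep mapping, but only its logarithm appears. The first term does not vanish as $T$ grows, and our second theorem shows that such a term is necessary for every mapping.

\begin{theorem}\label{thm:lower}
Let $f$ satisfy Assumption~\ref{as:f}. Let $\gamma,\zeta\in(0,1)$, $R\ge2$, $T\ge1$, and $m:=\lceil T/\zeta\rceil$, and suppose that
\[
d\ge1+\frac{256\,R^2\log m}{\gamma^2\zeta^2}.
\]
There is a family of deterministic MDPs with $m$ actions and common states and features, each satisfying Assumption~\ref{as:real} with $\xi=0$ and $\|\phi(x)\|,\|\theta\|\le2$, with the following property. Every algorithm, even one that knows $f$ and the family, has
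\[
\Reg_T/T\ge(1-\zeta)^2\,\omega_f(R)
\]
on some member of the family.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It hides a good action among nearly orthogonal feature vectors, as do \citet{du}, \citet{weisz}, and \citet{wwk}. The last two constructions obtain exact realizability from the linearity of expectation. We obtain it for an arbitrary $f$ by letting each state record the value that the Bellman equation requires of it.

To compare the two bounds, let $\ell(f,d,T)$ be the minimax value of $\Reg_T/T$ over MDPs with discount factor $\gamma$ that satisfy Assumption~\ref{as:real} with $\xi=0$ and $\|\phi(x)\|,\|\theta\|\le2$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item Let $d\ge4$, $T\ge100$, and $\zeta\in(0,1)$, and put
\[
\varepsilon:=\Big\lceil\frac1{\zeta\,\omega_f(\sqrt d)}\Big\rceil^{-1},\qquad
R_-:=\frac{\gamma\zeta}{16}\sqrt{\frac{d-1}{\log\lceil T/\zeta\rceil}},\qquad
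R_+:=5\sqrt{d/\zeta}.
\]
If $R_-\ge2$, \ $5\,\omega_f(R_+)\le1-\gamma$, \ and $T\ge17\,d\,\varepsilon^{-3}\log T\,\log(4T/f(\varepsilon))$, then
\[
(1-\zeta)^2\,\omega_f(R_-)\;\le\;\ell(f,d,T)\;\le\;(1+7\zeta)\,\omega_f(R_+).
\]
\item Let $f$ be the power mapping \eqref{eq:power} or the exponential mapping \eqref{eq:exp}. Fix $\gamma$, and let $d\to\infty$ with $p/\log d\to\infty$ and $(dp)^5\le T\le\exp(d^{o(1)})$. Then
\[
\ell(f,d,T)=(1+o(1))\,\frac{\log d}{2p}.
\]
\end{enumerate}
In both parts, Algorithm~\ref{alg} attains the upper bound.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\subsection{Remarks}

\subsubsection*{Why the Mapping Matters}

Extrapolating with $d$ linear features can lose a factor of about $\sqrt d$ \citep{du,lattimore}. Under the identity mapping this factor multiplies the error, and it can do so again at each backup. Our algorithm also loses a factor of about $\sqrt d$, but the factor multiplies the mapped value itself. In the regular space this is an additive error of about $\omega_f(\sqrt d)$ per backup, and additive errors accumulate only linearly in the horizon. For the same reason, the misspecification $\xi$ enters Theorem~\ref{thm:upper} with coefficient $2$ instead of $\sqrt d$.

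\subsubsection*{Unknown Mappings}

\citet{fatemi} suggest adapting the influence of several mappings during learning. Algorithm~\ref{alg} does not take $f$, $\theta$, or $\xi$ as input. One run therefore satisfies Theorem~\ref{thm:upper} for all triples $(f,\theta,\xi)$ that meet its conditions, and it competes with the best trade-off between resolution and misspecification among them.

\subsubsection*{Shape of Mappings}

The identity, the logarithm, the logarithmic-linear mapping of \citet{fatemi}, and the square-root mapping are all concave on nonnegative values. By \eqref{eq:concave} and Theorem~\ref{thm:lower} with $R=2$ and $\zeta=1/2$, every concave mapping has $\ell(f,d,T)\ge1/8$ as long as $2T\le\exp(\gamma^2(d-1)/4096)$.

A fine resolution in fact requires very unequal slopes. Suppose that $f'$ takes values in $[c_1,c_2]$ with $c_1>0$, and that $\omega_f(R)<1/(2n)$ for an integer $n\ge1$. Then \eqref{eq:sub} gives $f(1)>R^nf(1/2)$, so $c_2/c_1>R^n/2$. The error bounds of \citet{fatemi} and \citet{glm} grow polynomially with this ratio. They are therefore exponentially large in $n$ for the mappings under which realizability suffices.

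\subsubsection*{Scope}

Assumption~\ref{as:real} describes a different function class for each $f$. We do not claim that applying a steep mapping makes a problem with linear $Q^*$ easy. The lower bound uses more actions than steps, signed rewards, and an infinite horizon. It limits guarantees that are independent of $|\mathcal A|$, and it leaves open whether small action sets allow a finer accuracy. It also does not conflict with the empirical benefits of concave mappings, since it is a worst-case statement. Finally, our running times count exact arithmetic operations.

\section{Illustrative Instances}

We give three value classes to which Theorem~\ref{thm:upper} applies. The first two are described without any mapping, and we choose $f(y)=y^p$ to suit them.

\paragraph{Maxima of scaled basis functions.}
Let $Q^*(x)=\max_{i\le n}c_i\psi_i(x)$, with known $\psi_i(x)\in[0,1]$ and unknown $c_i\in[0,1]$. This is the multiplicative form of max-plus approximation \citep{akian}. It includes state aggregation, where the $\psi_i$ are indicators of disjoint cells. The function $Q^\circ=(\frac1n\sum_ic_i^p\psi_i^p)^{1/p}$ lies between $n^{-1/p}Q^*$ and $Q^*$. Hence Assumption~\ref{as:real} holds with $\phi=(1,\psi_1^p,\dots,\psi_n^p)$ and $\xi=(\log n)/p$.

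\paragraph{Unknown linear constraints.}
Let $z(x)\in\mathbb Z^n$ be known, and let
\[
Q^*(x)=\max_{i\le m}\;c_i\,\mathbf 1\{b_i^\top z(x)\ne0\},
\]
with unknown $b_i\in\mathbb Z^n$ and $c_i\in[0,1]$. Assume that $\|z(x)\|,\|b_i\|\le K$ for some $K\ge1$. The pairs of low value now lie in unknown subspaces. The function $Q^\circ=\big(\frac1{mK^4}\sum_ic_i^p(b_i^\top z)^2\big)^{1/p}$ lies between $(mK^4)^{-1/p}Q^*$ and $Q^*$. Hence Assumption~\ref{as:real} holds with $\phi=(1,z\otimes z)$ and $\xi=\log(mK^4)/p$.

In both classes $\|\theta\|\le1$. For $\varepsilon\le(1-\gamma)/7$, take $p=\varepsilon^{-1}\log(3d)$ in the first and $p=\varepsilon^{-1}\log(3dmK^4)$ in the second. Then $\xi$, $\omega_f(2)$, and $\omega_f(3\sqrt d)$ are at most $\varepsilon$. With $B=\max\{4,\sup_x\|\phi(x)\|,\varepsilon^{-p}\}$, Theorem~\ref{thm:upper} gives $\Reg_T/T\le10\varepsilon$ after $\widetilde O(d/\varepsilon^4)$ steps. Both classes can thus be learned to any accuracy in polynomial time, under arbitrary dynamics.

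\paragraph{Sums of mapped channels.}
\citet{fatemi} write the value as a weighted sum of separately mapped channels. Suppose that $Q^*=\frac1n\sum_{i\le n}Q_i$, where each $Q_i$ has values in $[0,1]$ and becomes linear in $\phi$ under the exponential mapping with rate $p$. Then $e^{npQ^*}=\prod_ie^{pQ_i}$ is linear in $\phi^{\otimes n}$. Assumption~\ref{as:real} therefore holds exactly, with $d^n$ features and rate $np$. By \eqref{eq:exp}, the resolution at $\sqrt{d^n}$ is at most $\log d/(2p)$, as for a single channel. The cost of learning stays polynomial for fixed $n$.

\section{Conclusion}

We have shown that the space in which values are represented can decide whether RL is tractable. When the mapped optimal value is linear in $d$ features, the attainable regret per step is essentially the resolution of the mapping at ratio $\sqrt d$. An incremental algorithm that orchestrates one channel per value level attains it without knowing the mapping. The optimal number of steps needed to reach this accuracy remains open, as does the case of small action sets. It would also be interesting to combine range decomposition with learned features.

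\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $x_t=(s_t,a_t)$, $\phi_t=\phi(x_t)$, and $\Lambda_t^{(j)}=(\Sigma_t^{(j)})^{-1}$. When $j_t<L$, write $\sigma_t=\phi_t^\top\Sigma_t^{(j_t)}\phi_t$. With the convention that quantities at time $-1$ equal those at time $0$, we have $q_t=v_{j_t}=\max_aQ_{t-1}(s_t,a)$ for all $t\ge0$. Let $\F_t$ be the history up to the choice of $a_t$. Then $x_t$, $j_t$, and all $\Sigma_t^{(j)}$ are $\F_t$-measurable. We write $\E_t$ for $\E[\,\cdot\mid\F_t]$.

We use two lemmas, which are proved after the main argument. The first holds on every trajectory. It says that the TD errors cannot be very negative on average.

\begin{lemma}\label{lem:det}
All matrices remain positive definite, and:
\begin{enumerate}
\item $\Lambda_{t+1}^{(j)}\preceq\frac32\Lambda_t^{(j)}$ for all $j$ and $t$, and $\sigma_t\ge\frac23$ whenever $j_t<L$;
\item if $N\le T$ and $j_t<L$ for all $t<N$, then
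\[
-\sum_{t<N}\delta_t\le2\varepsilon T+16\,d\,\varepsilon^{-2}\log T\,\log(BT).
\]
\end{enumerate}
\end{lemma}

The second lemma is the only place where realizability is used.

\begin{lemma}\label{lem:sep}
For every $u\in\mathbb R$ there is $w\in\mathbb R^d$ with $\|w\|\le\max\{B,2R\}$ such that, for all $x$:
\begin{enumerate}
\item $(w^\top\phi(x))^2\,(u-Q^*(x))\le\omega_f(2)$;
\item if $|w^\top\phi(x)|\le R$, then $Q^*(x)<u+\omega_f(R)+2\xi+\varepsilon$.
\end{enumerate}
\end{lemma}

Define
\[
M:=\max\{1,\omega_f(2)/\varepsilon\},\qquad\kappa:=\omega_f(R)+2\xi+4\varepsilon,\qquad\Delta:=\frac{\kappa}{1-\gamma}.
\]
Then $R^2=9dM$, and $\Delta\le1$ by condition~2 of the theorem. For each channel $j$, let $w_j$ be the vector given by Lemma~\ref{lem:sep} for
\[
u_j:=v_j+\gamma\Delta+2\varepsilon .
\]
With $k=2\log T$ as in the algorithm, put
\[
W_t^{(j)}:=w_j^\top\Lambda_t^{(j)}w_j,\qquad Z_t:=\sum_{j=0}^{L-1}\Big(\frac{3W_t^{(j)}}{R^2}\Big)^{k}.
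\]
Since $B\ge4$ and $R\ge3$, we have $W_0^{(j)}\le\max\{1,R^2/4\}\le R^2/3$, so $Z_0\le L$. Let $\tau$ be the first time at which $Z_t>e^k=T^2$, with $\tau=\infty$ if there is none. Let $N:=\min\{\tau,T\}$, which is a stopping time.

\paragraph{Step 1: the estimates are nearly optimistic before $\tau$.}
We claim that
\begin{equation}\label{eq:opt}
Q_t(x)>Q^*(x)-\Delta\qquad\text{for all $x$ and all }0\le t<N .
\end{equation}
This is clear if $Q_t(x)=v_0=1$. Otherwise $Q_t(x)=v_{j+1}$ for a channel $j\ge0$ that accepts $x$ at time $t$. Since $Z_t\le e^k$, we have $W_t^{(j)}\le eR^2/3<R^2$. Inequality~\eqref{eq:cs} then gives $|w_j^\top\phi(x)|\le R$. By part~2 of Lemma~\ref{lem:sep},
\[
Q^*(x)<u_j+\omega_f(R)+2\xi+\varepsilon=v_{j+1}+\gamma\Delta+\kappa=Q_t(x)+\Delta,
\]
which proves the claim. For $t<N$, applying it to $Q_{t-1}$ gives
\begin{equation}\label{eq:q}
q_t>V^*(s_t)-\Delta\ge-1,\qquad\text{and hence}\qquad j_t<L .
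\end{equation}
Applying it to $Q_t$ gives $q_{t+1}>V^*(s_{t+1})-\Delta$. The Bellman equation then yields
\begin{equation}\label{eq:td}
\E_t\delta_t\ge Q^*(x_t)-\gamma\Delta-v_{j_t}=Q^*(x_t)-u_{j_t}+2\varepsilon\qquad\text{on }\{t<N\}.
\end{equation}

\paragraph{Step 2: stopping early is unlikely.}
We show that $\E_tZ_{t+1}\le Z_t+1$ on $\{t<N\}$. Only channel $j=j_t$ changes at time $t$. Write $W=W_t^{(j)}$, $W'=W_{t+1}^{(j)}$, and $\rho=(w_j^\top\phi_t)^2/\sigma_t$. By \eqref{eq:update} and \eqref{eq:cs},
\[
W'=e^{-\mu}(W-\beta\delta_t\rho),\qquad0\le\rho\le W.
\]
If $W<2dM$, then part~1 of Lemma~\ref{lem:det} gives $W'\le3dM=R^2/3$. The new term of $Z_{t+1}$ is then at most $1$, as required.

Suppose instead that $W\ge2dM$. Put $\lambda=\varepsilon\rho/W\in[0,\varepsilon]$. Using $1-y\le e^{-y}$, together with $k\beta=\varepsilon$ and $k\mu=\varepsilon^2/d$, we get
\[
(W')^k\le W^k\exp(-\varepsilon^2/d-\lambda\delta_t).
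\]
Given $\F_t$, the error $\delta_t$ lies in an interval of length $4$, because $r_t+\gamma q_{t+1}\in[-2,2]$. Hoeffding's lemma and \eqref{eq:td} give
\[
\log\E_te^{-\lambda\delta_t}\le-\lambda\,\E_t\delta_t+2\lambda^2\le\lambda\,(2\varepsilon-\E_t\delta_t)\le\lambda\,(u_j-Q^*(x_t)).
\]
By part~1 of Lemma~\ref{lem:sep} and $\sigma_t\ge2/3$,
\[
\lambda\,(u_j-Q^*(x_t))=\frac{\varepsilon\,(w_j^\top\phi_t)^2(u_j-Q^*(x_t))}{\sigma_tW}\le\frac{3\varepsilon\,\omega_f(2)}{4dM}\le\frac{\varepsilon^2}{d}.
\]
Thus $\E_t(W')^k\le W^k$, and the drift bound holds in this case too.

Summing the drift bound gives $\E Z_N\le L+T$. On $\{N<T\}$ we have $Z_N>T^2$, so Markov's inequality gives $\mathbb P(N<T)\le(L+T)/T^2$. Since $g_t\le1$,
\begin{equation}\label{eq:late}
\E\sum_{t=N}^{T-1}g_t\le\frac{L+T}{T}\le\frac1\varepsilon+1.
\end{equation}

\paragraph{Step 3: the regret before stopping.}
Let $e_t:=q_t-V^*(s_t)$. By the Bellman equation,
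\[
g_t=\E_t\big[-\delta_t+\gamma e_{t+1}-e_t\big].
\]
We always have $e_t\le1$, and \eqref{eq:q} gives $e_t\ge-\Delta\ge-1$ for $t<N$. Therefore
\[
\sum_{t<N}(\gamma e_{t+1}-e_t)=-(1-\gamma)\sum_{t<N}e_t+\gamma(e_N-e_0)\le\kappa T+2.
\]
The event $\{t<N\}$ belongs to $\F_t$, and part~2 of Lemma~\ref{lem:det} applies by \eqref{eq:q}. Hence
\[
\E\sum_{t<N}g_t\le(\kappa+2\varepsilon)T+2+16\,d\,\varepsilon^{-2}\log T\,\log(BT).
\]
Adding \eqref{eq:late} and using $3+1/\varepsilon\le d\,\varepsilon^{-2}\log T\,\log(BT)$ proves the theorem.\qed

\subsection*{Proof of Lemma~\ref{lem:det}}

\subsubsection*{Part 1}

Rewards and estimates lie in $[-1,1]$, so $|\delta_t|\le3$. Since $T\ge100$, we have $k\ge9$, so $9\beta\le\varepsilon$ and $|\beta\delta_t|\le1/3$. For the channel $j$ being updated, \eqref{eq:cs} says that $\phi_t\phi_t^\top/\sigma_t\preceq\Lambda_t^{(j)}$. Therefore
\[
\tfrac23e^{-\mu}\Lambda_t^{(j)}\preceq\Lambda_{t+1}^{(j)}\preceq\tfrac32\Lambda_t^{(j)}.
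\]
By induction the matrices stay positive definite, and $\Sigma_{t+1}^{(j)}\succeq\frac23\Sigma_t^{(j)}$ for every $j$. If $j_t<L$, then channel $j_t$ did not accept $x_t$ when $a_t$ was chosen. This means that $\phi_t^\top\Sigma_{t-1}^{(j_t)}\phi_t>1$, and so $\sigma_t\ge2/3$.

\subsubsection*{Part 2}

We use a log-determinant potential, as is customary for linear bandits \citep{abbasi}. Let $D_t:=\sum_j\log\det(B^2\Lambda_t^{(j)})$, so that $D_0=0$. For $t<N$, the matrix determinant lemma and the inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ give
\[
D_{t+1}-D_t=-\mu d+\log(1-\beta\delta_t)\ge-\beta\varepsilon-\beta\delta_t-9\beta^2\ge-\beta(\delta_t+2\varepsilon).
\]
Hence $-\sum_{t<N}\delta_t\le2\varepsilon T+D_N/\beta$.

An update increases the trace of its matrix $\Lambda$ by at most $|\beta\delta_t|\,\|\phi_t\|^2/\sigma_t\le B^2/2$. By the inequality of arithmetic and geometric means,
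\[
\det(B^2\Lambda_N^{(j)})\le\big(B^2\tr\Lambda_N^{(j)}/d\big)^d\le(1+TB^4/2)^d\le(BT)^{4d}.
\]
So $D_N\le4Ld\log(BT)$. Substituting $L=2/\varepsilon$ and $1/\beta=2\varepsilon^{-1}\log T$ completes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:sep}}

If $u\le0$, take $w=(2R,0,\dots,0)$. Part~1 holds because $u-Q^*(x)\le0$. Part~2 is vacuous because $w^\top\phi(x)=2R$.

If $u>0$ and $u+\xi\ge1$, take $w=0$. Part~1 is trivial, and part~2 holds because $Q^*(x)\le1\le u+\xi$.

In the remaining case, put $c:=\max\{u+\xi,\varepsilon\}\in(0,1]$ and $w:=\theta/f(c)$. Then $\|w\|\le\|\theta\|/f(\varepsilon)\le B$. Fix $x$ and let $y=Q^\circ(x)$, so that $w^\top\phi(x)=f(y)/f(c)$.

\subsubsection*{Part 1}

We have $u-Q^*(x)\le c-y$, so there is nothing to prove if $y\ge c$ or $y=0$. Otherwise, let $n\ge1$ be the integer with $2^{n-1}<f(c)/f(y)\le2^n$. Then $c-y\le n\,\omega_f(2)$ by \eqref{eq:sub}, and
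\[
(w^\top\phi(x))^2\,(u-Q^*(x))\le4^{1-n}\,n\,\omega_f(2)\le\omega_f(2).
\]

\subsubsection*{Part 2}

If $f(y)\le Rf(c)$, then $y\le c+\omega_f(R)$. The claim follows from $Q^*(x)\le y+\xi$ and $c<u+\xi+\varepsilon$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: two intervals of values.}
Write $\omega=\omega_f(R)$, which is positive by continuity. Choose $y<z$ with $z-y=\omega$ and $f(z)\le Rf(y)$. Then $y>0$. Put $y_0=\max\{0,y-\omega\}$. We claim that $f(y_0)\le f(y)/R$. This is trivial if $y_0=0$. Otherwise, every $y'\in[0,y_0)$ has $y-y'>\omega$, so $f(y)>Rf(y')$, and we let $y'\uparrow y_0$.

Since $R\ge2$, it follows that $f$ increases by at least $f(y)/2\ge f(z)/(2R)$ over $[y_0,y]$. Divide this interval into $n:=\lceil1/(\gamma\zeta)\rceil$ equal parts, and put $\eta:=1/(4nR)$. One of the parts, $I=[i_-,i_+]$, satisfies
\begin{equation}\label{eq:I}
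f(i_+)-f(i_-)\ge2\eta f(z),\qquad i_+-i_-\le\gamma\zeta\omega .
\end{equation}
Let $z_0:=z-\zeta\omega$ and $J:=[z_0,z]$. Every point of $J$ exceeds every point of $I$ by at least $(1-\zeta)\omega$. The optimal action will have its value in $J$, and all other actions will have values in $I$.

\paragraph{Step 2: nearly orthogonal vectors.}
Since $n\le2/(\gamma\zeta)$, the hypothesis on $d$ gives $d-1\ge4\eta^{-2}\log m$. Draw $\nu_1,\dots,\nu_m$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, a given pair has $|\nu_a^\top\nu_b|>\eta$ with probability at most $2e^{-(d-1)\eta^2/2}\le2/m^2$. There are fewer than $m^2/2$ pairs. We can therefore fix unit vectors with $|\nu_a^\top\nu_b|\le\eta$ for all $a\ne b$.

Let $C:=(f(i_-)+f(i_+))/2$. For $a,b\in\{1,\dots,m\}$ and $c\in J$, define
\[
h(a,c,b):=f^{-1}\Big(C+\big(f(c)-C\big)\,\nu_a^\top\nu_b\Big).
\]
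We have $0\le f(c)-C\le f(z)$. By \eqref{eq:I}, $h$ is well defined, and
\begin{equation}\label{eq:h}
h(a,c,b)\in I\quad\text{if }a\ne b,\qquad h(b,c,b)=c .
\end{equation}

\paragraph{Step 3: the MDPs.}
The actions are $1,\dots,m$. A state is either the initial state $\star$ or a pair $(a,c)$ with $a$ an action and $c\in J$. To each state $s$ we attach a function $G_s$ on $\{1,\dots,m\}$, where $G_s(b)$ will be the optimal value of $s$ when the hidden action is $b$:
\[
G_\star(b):=z_0,\qquad
G_{(a,c)}(b):=\begin{cases}z_0+\big(h(a,c,b)-i_-\big)/\gamma&\text{if }b\ne a,\\ z_0&\text{if }b=a.\end{cases}
\]
By \eqref{eq:I} and \eqref{eq:h}, all these numbers lie in $J$. So $\mathrm{next}(s,a):=(a,G_s(a))$ is again a state. We take as the state space the countable set generated from $\star$ by $\mathrm{next}$. The features are
\[
\phi(s,a):=\Big(1,\ \big(f(G_s(a))-C\big)\,\nu_a\Big)\in\mathbb R^d .
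\]
Neither the states nor the features depend on the hidden action. For each $b$, the MDP $\mathcal M_b$ has the following dynamics at every state $s$:
\begin{itemize}
\item an action $a\ne b$ pays $i_--\gamma z_0$ and leads to $\mathrm{next}(s,a)$;
\item the action $b$ pays $G_s(b)-\gamma z_0$ and leads to $\star$.
\end{itemize}
All rewards lie in $[-1,1]$.

\paragraph{Step 4: exact realizability.}
Let $Q_b(s,a):=h(a,G_s(a),b)\in[0,1]$ and $\theta_b:=(C,\nu_b)$. Then $f(Q_b)=\theta_b^\top\phi$, and both $\theta_b$ and $\phi(s,a)$ have norm at most $\sqrt2$. By \eqref{eq:h}, $\max_aQ_b(s,a)=Q_b(s,b)=G_s(b)$. For $a\ne b$, the Bellman backup of $Q_b$ in $\mathcal M_b$ at $(s,a)$ is
\[
i_--\gamma z_0+\gamma\,G_{(a,G_s(a))}(b)=h(a,G_s(a),b)=Q_b(s,a).
\]
For $a=b$, it is $G_s(b)-\gamma z_0+\gamma G_\star(b)=Q_b(s,b)$. The Bellman optimality equation has a unique bounded solution, so $Q_b$ is the optimal action-value function of $\mathcal M_b$. By Step~1, every action other than $b$ has a gap of at least $(1-\zeta)\omega$ at every state.

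\paragraph{Step 5: the hidden action is rarely found.}
Let $\mathcal M_0$ be the MDP in which every action $a$ pays $i_--\gamma z_0$ and leads to $\mathrm{next}(s,a)$. Fix the random seed of an algorithm and run it for $T$ steps in $\mathcal M_0$. At least $m-T\ge(1-\zeta)m$ actions are never taken. If $b$ is one of them, then the run in $\mathcal M_b$ with the same seed is identical, and its gaps sum to at least $(1-\zeta)\omega T$. Averaging over the seed and over a uniform $b$ gives regret at least $(1-\zeta)^2\omega T$. Hence some $\mathcal M_b$ has at least this regret.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\subsubsection*{Part 1}

The lower bound is Theorem~\ref{thm:lower} with $R=R_-$. For the upper bound, write $\bar\omega=\omega_f(\sqrt d)$. Then $\omega_f(2)\le\bar\omega\le\omega_f(R_+)$ and $\zeta\bar\omega/2\le\varepsilon\le\zeta\bar\omega$. The number $R$ in Theorem~\ref{thm:upper} is therefore at most $3\sqrt{2d/\zeta}\le R_+$. Condition~1 of that theorem holds with $B=4/f(\varepsilon)$. Condition~2 holds because $\omega_f(R)+4\varepsilon\le5\,\omega_f(R_+)$. By the hypothesis on $T$, the last term of the regret bound is at most $\varepsilon$. Thus
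\[
\Reg_T/T\le\omega_f(R_+)+7\varepsilon\le(1+7\zeta)\,\omega_f(R_+).
\]

\subsubsection*{Part 2}

Fix $\zeta$. Since $\log T=d^{o(1)}$, both $R_-$ and $R_+$ equal $d^{1/2+o(1)}$. Since $p/\log d\to\infty$, formulas \eqref{eq:power} and \eqref{eq:exp} show that $\omega_f(R_-)$, $\bar\omega$, and $\omega_f(R_+)$ all equal $(1+o(1))\log d/(2p)$, which tends to zero. The first two hypotheses of part~1 therefore hold for large $d$.

For large $d$ we also have $\varepsilon\ge1/p$, and so $f(\varepsilon)\ge p^{-p}$ for both mappings. Using $dp\le T^{1/5}$,
\[
17\,d\,\varepsilon^{-3}\log T\,\log(4T/f(\varepsilon))\le17\,d\,p^3\log T\,\big(\log(4T)+p\log p\big)=O\big(T^{4/5}\log^2T\big),
\]
so the third hypothesis holds as well. We apply part~1, let $d\to\infty$, and then let $\zeta\to0$.\qed

\end{document}
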